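# On What the Adaptive Robust Loss Learns: Optimal Rates without a Hypothesis Class

Claude

*Autonomous unpublished manuscript*

## Abstract

The empirical adaptive robust loss of Chowdhury and Urner asks a classifier to be correct on a ball around each training point. The ball's radius is a fraction $c$ of the distance to the nearest point with the other label. We ask what is learned when this loss is minimized over *all* classifiers, and which $c$ is best. Suppose the labels are deterministic, the decision boundary in $[0,1]^d$ is smooth, and the density is bounded above and below. We prove that every minimizer is correct outside a strip around the boundary of width $O\big((1-c)^{\frac{d-1}{2d}}(\log n/n)^{1/d}\big)$, and that this bound is tight. The gain continues until $1-c$ is of order $(\log n/n)^{2/(d+1)}$. At that point every minimizer attains the minimax width $(\log n/n)^{2/(d+1)}$, with no hypothesis class or regularizer. The usual robust loss has no such guarantee for any radius. The results extend to Hölder boundaries and polynomial margin rates.

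## 1. Introduction

Training against adversarial perturbations is usually expected to cost accuracy. One reason is the use of a single radius for all inputs, which forces the learner to give up on points near the other class. Chowdhury & Urner (2021) therefore let the data set the radii. In their *$c$-adaptive robust expansion*, each training point becomes a ball that reaches a fraction $c$ of the way to the nearest point with the other label. For $c\le 1/2$, balls with different labels are disjoint, and their consistency theorem for nearest neighbors stays in this range. They remark that the geometry of the boundary may allow a larger $c$, and their experiments use $c=2/3$.

In this work, we ask whether a larger $c$ is actually *better*. To isolate the effect of the loss, we minimize it over all classifiers and require a guarantee for every minimizer. Such a guarantee applies to any model that reaches the minimum, whatever its inductive bias.

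We measure a classifier by the largest distance from the Bayes boundary at which it errs. For a $C^2$ boundary and a density bounded above and below, our worst-case results are as follows, with $\xi=\log n/n$.

| Training objective | Error distance of the worst minimizer |
|---|---|
| Robust loss, best single radius | $\Omega(\xi^{1/d})$ |
| Adaptive loss, $c=1/2$ | $\Theta(\xi^{1/d})$ |
| Adaptive loss, $1/2\le c\le 1-C\xi^{2/(d+1)}$ | $\Theta\big((1-c)^{\frac{d-1}{2d}}\xi^{1/d}\big)$ |
| Adaptive loss, $c=1-C\xi^{2/(d+1)}$ | $\Theta(\xi^{2/(d+1)})$, optimal among all learners |
| Adaptive loss, $c\ge 1$ (for $d=2$) | $\Theta(1)$ |

Demanding more adaptive robustness thus improves the *exponent* of convergence. The boundary is located far more precisely than the spacing of the sample, and the optimal rate is reached just before the loss breaks down.

The gain comes from points far from the boundary. Their balls are nearly flat where they approach the other class, so their radii estimate the distance to the boundary very accurately. Points near the boundary have small balls, which cross it by much more than the accuracy we aim for. The two kinds of balls conflict, and the loss gives them equal weight. Our main task is to show that every minimizer resolves these conflicts in favor of the accurate balls, everywhere along the boundary.

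Related work is discussed in Appendix A, and all proofs are in Appendix B.

## 2. Formal Setup

Let $\mathcal X=[0,1]^d$ with $d\ge2$, and let $\mathcal B_r(x)$ be the open Euclidean ball in $\mathcal X$. A classifier is a Borel function $h:\mathcal X\to\{0,1\}$. The distribution $P$ has marginal $P_{\mathcal X}$ and deterministic labels given by $f=\mathbf 1_G$, where $G$ is compact and nonempty. We write $\Gamma=\partial G$ and call $m(x)=\operatorname{dist}(x,\Gamma)$ the *margin* of $x$.

The binary loss is $\mathcal L^{0/1}_P(h)=P_{\mathcal X}[h\ne f]$. The $r$-robust loss $\mathcal L^r_P(h)$ is the mass of points $x$ for which $h$ is not identically $f(x)$ on $\mathcal B_r(x)$. Its empirical version on an i.i.d. sample $S$ of size $n\ge 3$ is $\mathcal L^r_S(h)$. For a sample point $x$, let $\rho_S(x)$ be its distance to the nearest sample point with the other label.

**Definition 1** (Empirical adaptive robust loss; Chowdhury & Urner, 2021). A classifier $h$ *keeps* a sample point $x$ if $h\equiv f(x)$ on $\mathcal B_{c\rho_S(x)}(x)$, and *drops* it otherwise. The loss $\mathcal L_S^{c\text{-}ar}(h)$ is the fraction of dropped points. A *$c$-minimizer* minimizes this loss over all classifiers.

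Two sample points *conflict* if their labels differ and their balls meet. A $c$-minimizer keeps a maximum independent set of the bipartite conflict graph, so one can be computed in polynomial time. Outside the kept balls it is arbitrary.

**Definition 2** (Regular distributions). Fix $\beta\ge1$, $\gamma\in(1,2]$ and $a,A,L,\tau>0$. The class $\mathcal P_{\beta,\gamma}$ consists of all $P$ with the following properties.

1. $\Gamma$ has distance at least $\tau$ from $\partial\mathcal X$. For each $p\in\Gamma$ there are a unit vector $\nu_p$ and a $C^1$ function $\psi_p:\nu_p^\perp\to\mathbb R$ such that $G$ coincides in $\mathcal B_\tau(p)$ with $\{p+t\nu_p+w: w\perp\nu_p,\ t\ge\psi_p(w)\}$. Moreover,
$$\psi_p(0)=0,\qquad \nabla\psi_p(0)=0,\qquad \|\nabla\psi_p(w)-\nabla\psi_p(w')\|\le L\|w-w'\|^{\gamma-1}.$$
2. $P_{\mathcal X}$ has a density between $a\,m^{\beta-1}$ and $A\,m^{\beta-1}$.

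For such $P$, the function $f$ is a margin-canonical Bayes classifier. Boundedly many Lipschitz graphs cover $\Gamma$, so the margin rate $\Phi_P(r)=P_{\mathcal X}[m<r]$ is $O(r^\beta)$. The table above is the case $\beta=1$, $\gamma=2$.

**Definition 3** (Margin deficit). Let $\Delta_P(h)=\sup\{m(z):h(z)\ne f(z)\}$, with $\sup\emptyset=0$.

Around *every* $x$, the classifier $h$ equals $f(x)$ on the ball of radius $m(x)-\Delta_P(h)$. So $h$ is everywhere as robust as the Bayes classifier, up to an additive $\Delta_P(h)$. In particular,
$$\mathcal L_P^{0/1}(h)=O\big(\Delta_P(h)^\beta\big),\qquad \mathcal L^r_P(h)\le\Phi_P\big(r+\Delta_P(h)\big)\quad\text{for all }r>0.\tag{1}$$

Throughout, we write
$$\xi=\frac{\log n}{n},\qquad D=\gamma\beta+d-1,\qquad s_n(c)=\Big((1-c)^{\frac{d-1}{2}}\,\xi\Big)^{\frac1{\beta+d-1}}.$$
Constants may depend on $d$ and the parameters of Definition 2, but never on $n$ or $c$.

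## 3. Minimizing the Adaptive Robust Loss

### 3.1 Choosing an expansion parameter

Our main result is a guarantee for all minimizers that improves as $c$ grows.

**Theorem 1.** *There are constants $C_1,C_2$ such that, for every $P\in\mathcal P_{\beta,\gamma}$, the following holds with probability at least $1-1/n$. For all $c$ with*
$$\tfrac12\le c\le1-C_1\xi^{2(\gamma-1)/D},\tag{2}$$
*every $c$-minimizer $h$ satisfies $\Delta_P(h)\le C_2\,s_n(c)$.*

Smoothness affects the rate only through the largest admissible $c$. For the binary loss, validation can make this choice.

**Corollary 2.** *Let $P\in\mathcal P_{\beta,\gamma}$ and let $n$ be large.*

1. *For the largest $c$ in (2), with probability at least $1-1/n$ every $c$-minimizer satisfies*
$$\Delta_P(h)=O(\xi^{\gamma/D}),\qquad \mathcal L^{0/1}_P(h)=O(\xi^{\gamma\beta/D}).$$
2. *Take one minimizer for each $c=1-2^{-j}$, $1\le j\le\log_2n$, and select the one with fewest errors on $n$ fresh examples. With probability at least $1-2/n$, its binary loss is $O(\xi^{\gamma\beta/D})$.*

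The procedure in the second part uses none of the parameters of $P$.

### 3.2 Optimality among all learners

No learner has a smaller order of margin deficit, even if it knows the class.

**Theorem 3.** *Let $a,\tau$ be small enough and $A,L$ large enough in terms of $d,\beta,\gamma$. There is $\kappa>0$ such that every learner $\mathcal A$ satisfies*
$$\sup_{P\in\mathcal P_{\beta,\gamma}}\ \Pr_{S\sim P^n}\big[\Delta_P(\mathcal A(S))\ge\kappa\,\xi^{\gamma/D}\big]\ge\tfrac12-o(1).$$

## 4. Other Choices of the Radii

One distribution shows that the radii must be adaptive, that $c$ must tend to $1$, and that taking $c=1$ can fail. Let $G$ be the closed ball of radius $1/4$ at the center of the cube. Let $P^*$ have density $\zeta m^{\beta-1}$ on $G$ and $\theta\zeta m^{\beta-1}$ outside $G$. Here $\zeta$ normalizes the density, and $\theta=\theta(d,\beta)>0$ is a sufficiently small constant. Then $P^*\in\mathcal P_{\beta,2}$, with $a=\theta\zeta$ and $A=\zeta$.

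### 4.1 Smaller expansion parameters

The dependence on $c$ in Theorem 1 is exact over the whole range.

**Theorem 4.** *There is $\kappa>0$ such that the following holds for every sequence $c=c_n$ satisfying (2) with $\gamma=2$. With probability $1-o(1)$, every $c$-minimizer has $\Delta_{P^*}(h)\ge\kappa\,s_n(c)$.*

The nearest neighbor classifier on the $1/2$-adaptive expansion keeps every point. It is therefore a minimizer, and this lower bound applies to it.

### 4.2 A uniform radius

A single radius does not guarantee the faster rate, even when it is chosen with knowledge of both the sample and the distribution.

**Theorem 5.** *There is $\kappa>0$ such that the following holds with probability $1-o(1)$. For every $r>0$, some minimizer $h$ of $\mathcal L_S^r$ has $\Delta_{P^*}(h)\ge\kappa\,\xi^{1/(\beta+d-1)}$.*

A small radius leaves labels undetermined at this distance from the boundary. A larger radius makes *every* minimizer err at this distance or more.

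### 4.3 Full expansion

**Observation 6.** *Let $d=2$ and $c\ge1$. With probability $1-o(1)$ over a sample from $P^*$, the constant classifier $1$ is a $c$-minimizer, and every $c$-minimizer drops all points with label $0$.*

## A. Related Work

The margin rate, the expansion and the loss are due to Chowdhury & Urner (2021). For a margin rate of order $r^\beta$, their nearest neighbor theorem gives binary loss $O(n^{-\beta/(\beta+d)})$, without our smoothness and density assumptions. Bhattacharjee & Chaudhuri (2021) independently proposed adaptive robustness regions and proved consistency of nearest neighbor and kernel rules for them. Instance-dependent radii are used in practice by Balaji et al. (2019) and Ding et al. (2020). Balls that extend to the nearest point of the other class appear earlier in the class cover literature (Priebe et al., 2003). We know of no earlier convergence rate for minimizers of the adaptive loss.

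The closest work studies unrestricted minimizers of the *fixed-radius* loss. The reduction to a bipartite graph problem is known in that setting (Gottlieb et al., 2014; Yang et al., 2020), and Bungert et al. (2023) interpret the loss as a perimeter regularization. Morris et al. (2026) use barrier arguments to bound the Hausdorff distance from empirical minimizers to a smooth Bayes region by $O(r)$. Their bound requires $r$ to be somewhat larger than $n^{-1/(2d)}$. Zhang et al. (2026) obtain minimax adversarial risks with plug-in classifiers. These two papers treat noisy labels with a continuous regression function, so their rates are not directly comparable with ours. Theorem 5 makes the comparison within one model.

The minimax exponents themselves are familiar from set estimation (Korostelev & Tsybakov, 1993; Härdle et al., 1995), and Theorem 3 adapts the standard bump construction from that literature. The rate $(\log n/n)^{2/(d+1)}$ is attained there by estimators that impose a rolling-ball shape with a chosen radius (Walther, 1997; Rodríguez-Casal, 2007). We borrow from them the idea that a large empty ball can cross a smooth boundary only slightly. Our contribution is to show that the adaptive loss forces this accuracy on all its minimizers without any shape constraint, and to determine the exact dependence on $c$.

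## B. Proofs

We use two standard facts about sampling. The first follows from the relative deviation bounds of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1).

**Lemma 7.** *Let $\mathcal C$ be a class of sets of finite VC dimension. There is a constant $C$, depending only on that dimension, such that with probability at least $1-1/n$ all $Z\in\mathcal C$ satisfy*
$$\tfrac12nP_{\mathcal X}(Z)-C\log n\le|S\cap Z|\le2nP_{\mathcal X}(Z)+C\log n.$$

We take $\mathcal C$ to consist of all circular cylinders, balls, spherical shells, and intersections of balls or shells with circular cones. Its VC dimension depends only on $d$. Let $\mathcal E$ be the event of Lemma 7. We ignore the null event that sample points coincide or lie on $\Gamma$.

**Lemma 8.** *Consider $N$ disjoint sets, each of mass at most $\frac{\log N}{4n}\le\frac12$. With probability at least $1-e^{-\sqrt N}$, one of them contains no sample point.*

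*Proof.* A set of mass $q$ is missed with probability $(1-q)^n\ge e^{-2qn}\ge N^{-1/2}$. Multinomial counts are negatively associated (Dubhashi & Ranjan, 1998). Hence all sets are hit with probability at most $(1-N^{-1/2})^N$. ∎

The next lemma is the only property of minimizers that Theorems 1 and 4 use.

**Lemma 9** (Exchange). *Let $h$ be a $c$-minimizer, and let $U$ be a set of dropped points with a common label. Then at least $|U|$ kept points conflict with some member of $U$.*

*Proof.* Assign the common label to the union of the balls of $U$. All of $U$ becomes kept. A previously kept point is lost only if it conflicts with a member of $U$. Since $h$ is a minimizer, at least $|U|$ points are lost. ∎

### B.1 Proof of Theorem 1

We work on $\mathcal E$, and the rest of the argument is deterministic. Fix $c$ as in (2) and a $c$-minimizer $h$.

**Constants and scales.** Let $v_k$ be the volume of the unit ball in $\mathbb R^k$. Set
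$$C_3=2^{d+5}9^{\beta-1}A,\qquad K=12+\lceil 8\cdot7^dC_3/a\rceil.$$
Choose an integer $J\ge 1$ with
$$2^J>(720J^2K+1)^d,\tag{3}$$
and put $M=JK$ and $\Lambda=40M$. Note that $M\ge1000$.

Let $\delta=1-c$. For a constant $C_0=C_0(d,\beta)$ fixed below, define
$$s=(C_0/a)^{\frac1{\beta+d-1}}s_n(c),\qquad \ell=\frac{s}{\sqrt\delta},\qquad R=\frac s\delta,\qquad H=\Lambda R,\qquad\varepsilon=\frac s\Lambda.$$
Then
$$s\le\ell\le R,\qquad \ell^2=sR=\varepsilon H,\qquad a\,\ell^{d-1}s^\beta=C_0\,\xi.\tag{4}$$
Here $s$ is the target accuracy and $R$ is the margin at which radii become accurate. A ball of radius $R$ is flat to within $s$ over a width $\ell$.

Choose $C_0$ so large that, on $\mathcal E$, every $Z\in\mathcal C$ of mass at least $2^{-d-\beta}\min(v_{d-1},v_d)\,C_0\xi$ satisfies
$$\tfrac14nP_{\mathcal X}(Z)\le|S\cap Z|\le3nP_{\mathcal X}(Z).\tag{5}$$
Since $\gamma-1\le\gamma/2$, we have
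$$R^{\gamma-1}\le s^{\gamma-1}\delta^{-\gamma/2}=\frac{\ell^\gamma}{s}=\Big[(C_0\xi/a)^{\gamma-1}\delta^{-D/2}\Big]^{\frac1{\beta+d-1}}.$$
By (2), the right side can be made as small as we like by increasing $C_1$. We choose $C_1$ so that
$$2L\ell^\gamma\le\varepsilon,\qquad 2H\le\tau.\tag{6}$$

**Geometry near the boundary.** Let $\sigma=m$ on $G$ and $\sigma=-m$ outside $G$. This function is $1$-Lipschitz. Let $\pi(x)$ be a point of $\Gamma$ nearest to $x$; all statements hold for any such choice.

Given $p\in\Gamma$, write $x=p+t_x\nu_p+w_x$ with $w_x\perp\nu_p$, and define the cylinder
$$Z_p[u,v]=\{x:u\le t_x\le v,\ \|w_x\|\le\ell\}.$$

**Lemma 10.** *Fix $p\in\Gamma$.*

1. *If $|t_x|\le H/2$, then $|\sigma(x)-t_x|\le\varepsilon+\|w_x\|^2/H$.*
2. *Let $\lambda\ge\ell$, $|t_x|\le H/4$ and $\|w_x\|\le\lambda$. If*
$$\|x-z\|\le\min\big\{H/16,\ |\sigma(x)-\sigma(z)|+\lambda^2/H\big\},$$
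*then $\|w_z\|\le2\lambda$.*

*Proof.* The open ball of radius $H-\varepsilon$ around $p+H\nu_p$ lies in $\mathcal B_\tau(p)$. A point $(t,w)$ in it satisfies $2Ht>\|w\|^2+H\varepsilon$. By (4) and (6),
$$t>\frac\varepsilon2\Big(1+\frac{\|w\|^2}{\ell^2}\Big)\ge\frac\varepsilon2\Big(\frac{\|w\|}{\ell}\Big)^\gamma\ge L\|w\|^\gamma\ge|\psi_p(w)|.$$
So this ball lies in $G$, and $\sigma(p+H\nu_p)\ge H-\varepsilon$. The Lipschitz property gives
$$\sigma(x)\ge H-\varepsilon-\sqrt{(H-t_x)^2+\|w_x\|^2}\ge t_x-\varepsilon-\|w_x\|^2/H.$$
The ball around $p-H\nu_p$ gives the upper bound in part 1.

For part 2, apply part 1 to both $x$ and $z$. Since $\varepsilon\le\lambda^2/H$, we get
$$\|x-z\|-|t_x-t_z|\le(4\lambda^2+\|w_z\|^2)/H.$$
Multiplying by $\|x-z\|+|t_x-t_z|\le H/8$ yields
$$\|w_x-w_z\|^2\le(4\lambda^2+\|w_z\|^2)/8.$$
If $\|w_z\|>2\lambda$, the left side exceeds $\|w_z\|^2/4$ and the right side is smaller than $\|w_z\|^2/4$, a contradiction. ∎

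**Lemma 11.** *Let $p\in\Gamma$ and $x\in Z_p[-2MR,2MR]$. Let $z$ satisfy $m(z)\le2MR$ and $\|\pi(z)-p\|\le\ell$. Then:*

1. *$\|w_z\|\le2\ell$ and $|\sigma(z)-t_z|\le5\varepsilon$.*
2. *$|\sigma(x)-t_x|\le2\varepsilon$ and $\|\pi(x)-p\|\le3\ell$.*
3. *If $|\sigma(x)-\sigma(z)|\ge9R$, then $\|x-z\|\le|\sigma(x)-\sigma(z)|+s$.*

*Proof.* Recall that $H/16=2.5MR$. For part 1, apply Lemma 10(2) to the pair $(\pi(z),z)$ with $\lambda=\ell$, and then apply Lemma 10(1).

The first bound in part 2 is Lemma 10(1). Applying Lemma 10 to the pair $(x,\pi(x))$ then gives $\|w_{\pi(x)}\|\le2\ell$ and $|t_{\pi(x)}|\le5\varepsilon\le\ell$.

For part 3, $|t_x-t_z|$ is within $7\varepsilon$ of $|\sigma(x)-\sigma(z)|$, so it is at least $8R$. Also $\|w_x-w_z\|\le3\ell$. Therefore
$$\|x-z\|\le|t_x-t_z|+\frac{9\ell^2}{16R}\le|\sigma(x)-\sigma(z)|+7\varepsilon+\frac{9s}{16},$$
and $7\varepsilon\le 7s/16$. ∎

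Suppose $s\le u$ and $u+s\le v\le2MR$. By Lemma 11(2), $\sigma\ge u/2$ on $Z_p[u,v]$. This cylinder lies in $\mathcal X$ by (6). So (4) and (5) give
$$|S\cap Z_p[u,v]|\ge\tfrac14\,na\,v_{d-1}\ell^{d-1}(v-u)(u/2)^{\beta-1}>0,\tag{7}$$
and these points have label $1$. The same bound holds for $Z_p[-v,-u]$, whose points have label $0$.

**Accuracy of the radii.**

**Lemma 12.** *Every sample point satisfies*
$$m(x)\le\rho_S(x)\le m(x)+7s\max\{1,R/m(x)\}.$$

*Proof.* The lower bound holds because labels are deterministic. For the upper bound, suppose by symmetry that $x\in G$. Put $p=\pi(x)$ and $u=\min\{m(x),R\}$. Let $z$ be the point of the segment $[p,x]$ at distance $u$ from $p$. Then $p$ is a nearest boundary point of $z$, so $\|w_z\|\le2\ell$ by Lemma 11(1).

By (7) there is a sample point $x'\in Z_p[-2s,-s]$, and it has label $0$. We have
$$\|z-x'\|\le\sqrt{(u+2s)^2+9\ell^2}\le u+2s+\frac{9sR}{2u}\le u+\frac{7sR}u.$$
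Adding $\|x-z\|=m(x)-u$ proves the claim. ∎

Define the *overshoot* of a sample point as $\operatorname{ov}(x)=c\rho_S(x)-m(x)$. By Lemma 12,
$$\operatorname{ov}(x)\ge-\delta m(x),\qquad\text{and}\qquad\operatorname{ov}(x)\le7s-\delta m(x)\ \text{ if }m(x)\ge R.\tag{8}$$
In particular, positive overshoot implies $m(x)<7R$.

Since $\mathcal X$ is convex, points $x,x'$ with different labels conflict exactly when
$$\|x-x'\|<m(x)+m(x')+\operatorname{ov}(x)+\operatorname{ov}(x').\tag{9}$$
They always satisfy $\|x-x'\|\ge m(x)+m(x')$. A conflict therefore forces $\operatorname{ov}(x)+\operatorname{ov}(x')>0$.

**The main step.** A kept ball with large overshoot forces many accurate balls to be dropped. By the exchange lemma, there must then be kept balls of nearly the same overshoot at twice as many locations. Repeating this gives exponential growth in a region of polynomial size.

**Lemma 13.** *Every kept point has overshoot at most $Ms$.*

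*Proof.* Let $\mathcal N$ be a maximal $\ell$-separated subset of $\Gamma$. By volume comparison, a ball of radius $T\ell$ contains at most $(2T+1)^d$ points of $\mathcal N$. Assign to each sample point $x$ a *home* in $\mathcal N$ within distance $\ell$ of $\pi(x)$. Put $Q=n\,v_{d-1}\ell^{d-1}R^\beta$.

A point with positive overshoot and home $p$ lies in the cylinder $\{|t|\le8R,\ \|w\|\le2\ell\}$ at $p$, by Lemma 11(1). On this cylinder $m\le9R$, by Lemma 10(1). The cylinder contains $Z_p[s,2s]$, so (5) applies and gives
$$\text{each }p\in\mathcal N\text{ is home to at most }C_3Q\text{ points of positive overshoot.}\tag{10}$$

Suppose the lemma fails, say for a point of label $0$. Let $N_J\neq\emptyset$ be the set of homes of kept label-$0$ points with overshoot greater than $Ms=JKs$. For $0\le k<J$, let $N_k$ consist of all $p\in\mathcal N$ such that

- $p$ is home to a kept label-$0$ point with overshoot greater than $kKs$, and
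- $\operatorname{dist}(p,N_J)\le9(J-k)\Lambda\ell$.

This description also holds for $k=J$, and $N_J\subseteq N_k$ for all $k$. We claim that
$$|N_{k-1}|\ge2|N_k|\qquad(1\le k\le J).\tag{11}$$

*Many points are dropped.* For $p\in N_k$, call the sample points in
$$Z_p\big[((k-1)K+10)R,\ (kK-2)R\big]$$
the *guards* of $p$. A guard $x$ has label $1$ and margin between $((k-1)K+9)R$ and $(kK-1)R$. By (8),
$$-(kK-1)s\le\operatorname{ov}(x)<-(k-1)Ks.\tag{12}$$
Let $x'$ be a kept label-$0$ point with home $p$ and $\operatorname{ov}(x')>kKs$. Lemma 11(3) gives $\|x-x'\|\le m(x)+m(x')+s$, while $\operatorname{ov}(x)+\operatorname{ov}(x')>s$. By (9), $x$ conflicts with $x'$, so $x$ is dropped.

By (7), each $p\in N_k$ has at least $a(K-12)Q/4$ guards. By Lemma 11(2), a sample point is a guard of at most $7^d$ net points. By the choice of $K$, the set $U$ of all guards satisfies
$$|U|\ge\frac{a(K-12)}{4\cdot7^d}\,Q\,|N_k|\ge2C_3Q\,|N_k|.$$

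*The kept points that conflict with them have many homes.* By Lemma 9, at least $|U|$ kept points conflict with members of $U$. By (12), each has overshoot greater than $(k-1)Ks\ge0$. By (10), they have at least $2|N_k|$ distinct homes.

*These homes belong to $N_{k-1}$.* Let $z$ be a kept point that conflicts with a guard $x$ of some $p\in N_k$. If $\operatorname{ov}(z)>Ms$, its home lies in $N_J\subseteq N_{k-1}$. Otherwise (9) and (12) give
$$\|x-z\|<|\sigma(x)-\sigma(z)|+Ms\le(2M+7)R\le H/16.$$
We use coordinates at $p$. Since $Ms\le(\Lambda\ell)^2/H$, Lemma 10(2) gives $\|w_z\|\le2\Lambda\ell$. Both $z$ and $\pi(z)$ lie within $H/4$ of $p$. A second application, to the pair $(z,\pi(z))$, gives $\|w_{\pi(z)}\|\le4\Lambda\ell$. Since also $\|w_{\pi(z)}\|\le H$, Lemma 10(1) gives $|t_{\pi(z)}|\le\varepsilon+4\Lambda\ell$.

The home of $z$ is therefore within $8\Lambda\ell+\varepsilon+\ell\le9\Lambda\ell$ of $p$, and it belongs to $N_{k-1}$. This proves (11).

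All of $N_0$ lies within $9J\Lambda\ell$ of $N_J$. Hence
$$2^J|N_J|\le|N_0|\le(18J\Lambda+1)^d|N_J|=(720J^2K+1)^d|N_J|,$$
which contradicts (3). ∎

**Completing the proof.** A sample point with $m(x)\ge(M+7)R$ has overshoot at most $-Ms$, by (8). By Lemma 13 it conflicts with no kept point. By Lemma 9 it is therefore kept.

We show that the balls of these points cover every $z\in\mathcal X$ with $m(z)>(M+21)s$, with the correct label. By symmetry, let $z\in G$.

Suppose first that $m(z)\le(M+8)R$. Put $p=\pi(z)$. By (7) there is a sample point $x\in Z_p[(M+18)R,(M+19)R]$. It has label $1$ and margin between $(M+17)R$ and $(M+20)R$, so it is kept. Lemma 11(3) gives
$$\|x-z\|\le m(x)-m(z)+s<m(x)-(M+20)s\le c\,m(x)\le c\rho_S(x).$$

Now suppose that $m(z)>(M+8)R$. Then $\mathcal B_R(z)$ has mass at least $2^{-d}v_d\,aR^{d+\beta-1}$. By (4) and (5), it contains a sample point $x$. This point has label $1$ and margin at least $(M+7)R$. So it is kept, and $c\rho_S(x)\ge m(x)/2>R$.

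In both cases $h(z)=f(z)$. Thus $\Delta_P(h)\le(M+21)s$. ∎

### B.2 Proofs of Corollary 2 and Theorem 3

*Proof of Corollary 2.* We have $(d-1)(\gamma-1)+D=\gamma(\beta+d-1)$. So $s_n(c)=O(\xi^{\gamma/D})$ whenever $1-c=O(\xi^{2(\gamma-1)/D})$. Part 1 follows from Theorem 1 and (1).

For large $n$, the grid in part 2 contains an admissible $c$ for which $1-c$ is at most twice its smallest admissible value. Condition on the training sample. By Chernoff's bound and a union bound, with probability at least $1-1/n$ the fresh sample satisfies the inequalities of Lemma 7 for the error sets of all candidates, with an absolute constant. The selected classifier then has loss at most four times that of the best candidate, plus $O(\xi)$. Since $\gamma\beta<D$, the claim follows. ∎

*Proof of Theorem 3.* Let $G_0$ be the closed $1/10$-neighborhood of $[2/5,3/5]^d$. Let $m_0$ be its margin function, and let $q_0$ be the density proportional to $m_0^{\beta-1}$. For a small constant $\eta$, put $\ell=(\eta\xi)^{1/D}$ and $s=\ell^\gamma=o(\ell)$.

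In the middle half of the flat top face of $G_0$, choose $N\asymp\ell^{-(d-1)}$ disjoint $(d-1)$-dimensional cubes of side $\ell$, with centers $u_j$. Let $W_j$ be the box extending $2s$ above and below the $j$-th cube. Fix a smooth function $\varphi:\mathbb R^{d-1}\to[0,1]$ that equals $1$ near $0$ and vanishes outside $[-1/4,1/4]^{d-1}$.

For $b\in\{0,1\}^N$, obtain $G_b$ by raising the top face by $\sum_jb_j\,s\,\varphi((u-u_j)/\ell)$. The gradients of these functions are uniformly $(\gamma-1)$-Hölder, so Definition 2(1) holds. Let $m_b$ be the margin function of $G_b$.

Define $P_b$ to have labels $\mathbf 1_{G_b}$ and density $q_0$ outside the boxes. On $W_j$, let its density be the multiple of $m_b^{\beta-1}$ with total mass $\int_{W_j}q_0$. For large $n$, Definition 2(2) holds uniformly in $b$, for the following reasons.

- Everywhere $|m_b-m_0|\le s$, so $m_b\asymp m_0$ where $m_0\ge2s$.
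- A point outside the boxes with $m_0<2s$ is at distance at least $\ell/4$ from all bumps. So $m_b=m_0$ there.
- On $W_j$, the function $m_b$ is at most $3s$ and depends only on $b_j$. It is at least $s$ on the bottom quarter of $W_j$. Hence $\int_{W_j}m_b^{\beta-1}\asymp\ell^{d-1}s^\beta$ for both values of $b_j$.

Each box has mass $O(\ell^{d-1}s^\beta)=O(\eta\xi)$. For small $\eta$, Lemma 8 shows that some box $W_j$ is empty with probability $1-o(1)$.

Draw $b$ uniformly. The likelihood of a sample that misses $W_j$ does not depend on $b_j$, so $b_j$ is a fair coin given that sample. The point at height $s/2$ above $u_j$ has label $b_j$ and margin $s/2$. Any learner mislabels it with conditional probability $1/2$. ∎

### B.3 Proofs from Section 4

In this subsection, $\lesssim$ and $\gtrsim$ hide constants that depend on $d$ and $\beta$ but *not on $\theta$*. For $\theta\le 1$, the normalizer $\zeta$ is bounded above and below by such constants.

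For $x\in G$ and $x'\notin G$, the law of cosines gives
$$\|x-x'\|^2=(m(x)+m(x'))^2+(1-4m(x))(1+4m(x'))\,\|\pi(x)-\pi(x')\|^2.\tag{13}$$
The coefficient of $\|\pi(x)-\pi(x')\|^2$ is at least $1/2$ when $m(x)\le1/8$.

*Proof of Theorem 4.* We work on $\mathcal E$ and use the scales of Section B.1 with $a=\theta\zeta$. By (6), $R\le1/8$. For $p\in\Gamma$ and a small constant $\eta=\eta(d,\beta)\le1$, let
$$E_p=\{x\notin G:\ m(x)\le\eta s,\ \|\pi(x)-p\|\le3\eta\ell\}.$$
By (4), its mass is at most $C(d,\beta)\,\eta^{\beta+d-1}\xi$. Moreover, $\ell^2\le s=O(\xi^{1/(\beta+d-1)})$. For large $n$, there are therefore $\lceil n^{1/(4(\beta+d-1))}\rceil$ disjoint sets of this form. If $\eta$ is small enough, Lemma 8 shows that some $E_p$ is empty with probability $1-o(1)$. Fix such a $p$.

Let $U$ be the set of sample points in
$$V=\{x\in G:\ \eta R/8\le m(x)\le\eta R/4,\ \|\pi(x)-p\|\le\eta\ell\}.$$
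Take $x\in U$ and a sample point $x'$ of label $0$. Since $x'\notin E_p$, either $m(x')>\eta s$ or $\|\pi(x)-\pi(x')\|>2\eta\ell$. In the second case, (13) gives
$$\|x-x'\|^2\ge m(x)^2+2\eta^2\ell^2\ge(m(x)+\eta s)^2.$$
So $\|x-x'\|\ge m(x)+\eta s$ in both cases. Using $c\ge1/2$ for the lower bound and Lemma 12 for the upper bound, we obtain
$$\eta s/4\le\operatorname{ov}(x)\le56s/\eta\qquad(x\in U).$$

Suppose that a $c$-minimizer has $\Delta_{P^*}(h)<\eta s/4$. Since $\Gamma$ is a sphere, a ball with overshoot $u>0$ contains points of the other class with every margin in $(0,\min\{u,1/4\})$. So all kept points have overshoot less than $\eta s/4$, and all of $U$ is dropped.

Let a kept point $x'$ conflict with some $x\in U$. Then
$$0<\operatorname{ov}(x)+\operatorname{ov}(x')\le57s/\eta,\qquad \operatorname{ov}(x')>-56s/\eta.$$
By (8), $m(x')\le63R/\eta$. Now (9) and (13) give $\|\pi(x)-\pi(x')\|^2\lesssim sR=\ell^2$. Thus, for a constant $C'=C'(d,\beta)$, the point $x'$ lies in
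$$V'=\{x'\notin G:\ m(x')\le63R/\eta,\ \|\pi(x')-p\|\le C'\ell\}.$$

Write $Q'=n\ell^{d-1}R^\beta$. We have $nP^*_{\mathcal X}(V)\gtrsim Q'$ and $nP^*_{\mathcal X}(V')\lesssim\theta Q'$. Also $\log n\lesssim\theta Q'$, by (4). For small $\theta$, Lemma 7 therefore gives $|U|>|S\cap V'|$. This contradicts Lemma 9. ∎

*Proof of Theorem 5.* Put $t=\eta\,\xi^{1/(\beta+d-1)}$ for a small constant $\eta$. There are order $t^{-(d-1)}$ disjoint balls of radius $2t$ whose centers have margin $2t$. Each has mass at most $C(d,\beta)\,t^{\beta+d-1}$. By Lemma 8, with probability $1-o(1)$ one of them, say $\mathcal B_{2t}(z)$, is empty. We assume this event and $\mathcal E$.

If $r\le t$, the labels on $\mathcal B_t(z)$ do not affect $\mathcal L_S^r$. So some minimizer is wrong on this whole ball, and its margin deficit is at least $2t$.

If $r>t$, put $r'=\min\{r,1/4\}$. A classifier with $\Delta_{P^*}(h)<r'/4$ incurs robust loss at every sample point of $\{x\in G:m(x)\le r'/2\}$. This set has mass $\gtrsim r'^\beta$. In contrast, the indicator of the open $r$-neighborhood of $G$ incurs loss only on $\{x\notin G:m(x)\le2r\}$, which has mass $\lesssim\theta r'^\beta$.

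For large $n$ we have $r'\ge t$, and $nt^\beta/\log n\to\infty$. For small $\theta$, Lemma 7 shows that the second classifier has strictly smaller empirical loss. So every minimizer has margin deficit at least $r'/4\ge t/4$. ∎

*Proof of Observation 6.* Divide the plane into $\lceil n^{3/4}\rceil$ sectors of equal angle $\phi$ around the center of $G$. Call a sample point *central* if it lies in $G$ and has margin at least $1/8$.

In each sector, the central region has mass $\gtrsim\phi$ and the label-$0$ region has mass $\lesssim\theta\phi$. On $\mathcal E$, for small $\theta$ and large $n$, each sector thus has strictly more central points than label-$0$ points.

The density is bounded, so with probability $1-O(n^{-1/4})$ all sample points have margin at least $n^{-5/4}$. Then $\rho_S(x)\ge m(x)+n^{-5/4}$ for all of them. If $x$ is central and $x'$ is a label-$0$ point in the same sector, (13) gives, for large $n$,
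$$\|x-x'\|\le m(x)+m(x')+4\phi^2<c\rho_S(x)+c\rho_S(x').$$
So $x$ and $x'$ conflict.

A classifier that keeps a label-$0$ point in a sector therefore drops more points in that sector than the constant classifier $1$ does. In any sector where it keeps no label-$0$ point, it drops at least as many. Both claims follow. ∎

## C. Concluding Remarks

We have determined how accurately the empirical adaptive robust loss alone locates a smooth decision boundary. The loss was designed to avoid a conflict with accuracy. With $c$ close to $1$ it does more, and forces the minimax rate on every minimizer. This happens in the range where balls with different labels overlap and training points must be dropped.

Our results assume deterministic labels, a full-dimensional support and the Euclidean norm, and our constants are at least exponential in $d$. They concern the exact loss, rather than its approximation by finitely many augmented points. We prove optimality for the margin deficit and do not claim that the logarithm in the binary loss bound is necessary. With label noise spread over the domain, the radii $\rho_S$ shrink to zero, so a comparable result would need a different definition of the expansion.
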